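# On the set covering polytope: Enforcing the facets with coefficients in {0, 1, …, k} can require large linear programs even when the relaxation is compact

Claude

*Autonomous unpublished manuscript*

Balas and Ng, and later Sánchez-García, Sobrón and Vitoriano, studied the facets of the set covering polytope with right-hand side 2 and 3. Bienstock and Zuckerberg showed that all integer inequalities with a fixed right-hand side can be enforced by a linear program of size polynomial in the numbers of rows and columns. We prove that the number of rows cannot be replaced by the extension complexity of the linear relaxation.

For every fixed $k\ge2$ and $\varepsilon>0$, we construct matrices with $n$ columns and exponentially many rows whose linear relaxation has an extended formulation of size $O(n)$. Yet every linear relaxation of size $2^{o(\sqrt n)}$ contains a point at which the left-hand side of some facet $cx\ge k$, $c\in\{0,\dots,k\}^n$, is less than $1+\varepsilon$. The order $\sqrt n$ is best possible for these matrices. Consequently, over set covering problems with a compact relaxation, the best factor within which linear programs of polynomial size approximate the Chvátal closure of fixed rank $\ell$ is $\ell+1$. The relaxation itself attains this factor.

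**Keywords:** set covering, facets, extended formulations, Chvátal closure, polyhedral combinatorics

## 1. Introduction

Let $A$ be an $m\times n$ 0–1 matrix without zero rows. We identify each row with its support. A *cover* is a set of columns meeting every row, and the set covering problem asks for a cover of least cost:

$$(\mathbf{SC})\qquad \min\{cx \mid Ax\ge 1,\ x\in\{0,1\}^n\}.$$

Its linear relaxation and the set covering polytope are

$$P(A)=\{x\in[0,1]^n\mid Ax\ge1\},\qquad P_I(A)=\operatorname{conv}(P(A)\cap\mathbb Z^n).$$

An *extended formulation* of a polyhedron $Q$ is a system of linear equations and inequalities whose solution set projects onto $Q$. Its *size* is the number of inequalities, and $\operatorname{xc}(Q)$ is the least possible size. A formulation is *compact* if its size is polynomial in $n$.

The Chvátal closures of a polytope $P$ are $P^{(0)}=P$ and

$$P^{(\ell)}=\Big\{x\in P^{(\ell-1)}\ \Big|\ cx\ge\big\lceil\min_{y\in P^{(\ell-1)}}cy\big\rceil\ \text{ for all } c\in\mathbb Z^n\Big\}.$$

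We say that $Q$ *approximates $P(A)^{(\ell)}$ within a factor* $\rho$ if $Q\supseteq P_I(A)$ and, for all $c\ge0$,

$$\rho\,\min\{cx\mid x\in Q\}\ \ge\ \min\{cx\mid x\in P(A)^{(\ell)}\}.$$

Thus $Q$ is allowed to be stronger than the closure.

The following results are the background for this paper.

(1) Balas and Ng [1] characterized the facets $cx\ge2$ of $P_I(A)$ with coefficients in $\{0,1,2\}$. Sánchez-García, Sobrón and Vitoriano [16] treated the facets $cx\ge3$ with coefficients in $\{0,1,2,3\}$, with a view to using them as cuts.

(2) For fixed $k$, Bienstock and Zuckerberg [4] constructed a polyhedron $Q\supseteq P_I(A)$ that satisfies every valid inequality $cx\ge k$ with $c\in\{0,\dots,k\}^n$, and has $\operatorname{xc}(Q)$ polynomial in $m+n$.

(3) They deduced [5] that, for fixed $\ell$ and $\varepsilon$, the closure $P(A)^{(\ell)}$ can be approximated within $1+\varepsilon$ in size polynomial in $m+n$. Mastrolilli [13] gave a simpler construction. Eisenbrand, Fiorini, Rohwedder and Wei [9] recently obtained approximate formulations for the closures of packing problems.

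(4) Fiorini, Huynh and Weltge [10] extended (2) to some matrices with exponentially many rows. If the covers are described by a monotone Boolean formula of size $s$, then size $O(ns^k)$ is enough.

(5) Rothvoss [15] proved that the matching polytope, which is the first closure of a compact relaxation, has exponential extension complexity. Braun and Pokutta [7] and Sinha [17] extended this to approximations. For every fixed accuracy, however, polynomial size is enough for matching.

Many covering problems have exponentially many rows and a compact relaxation, usually written with flows or potentials. It is therefore natural to ask whether $m$ can be replaced by $\operatorname{xc}(P(A))$ in (2) and (3). We show that it cannot, already for the facets of [1] and [16], and even if those facets are weakened almost to the level that $P(A)$ guarantees.

**Theorem 1.1.** Fix an integer $k\ge2$ and $\varepsilon>0$. There is a sequence of 0–1 matrices $A$, with $n\to\infty$ columns, such that:

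(i) $\operatorname{xc}(P(A))=O(n)$ and $\operatorname{xc}(P_I(A))\le 2^{O(\sqrt n)}$;

(ii) if a polyhedron $Q\supseteq P_I(A)$ satisfies $cx\ge1+\varepsilon$ for every facet defining inequality $cx\ge k$ of $P_I(A)$ with $c\in\{0,\dots,k\}^n$, then $\operatorname{xc}(Q)\ge2^{\Omega(\sqrt n)}$.

The implied constants depend on $k$ and $\varepsilon$.

One cannot take $\varepsilon=0$. The support of each such $c$ contains a row, so $P(A)$ already satisfies $cx\ge1$. By (2), the matrices must have at least $2^{\Omega(\sqrt n)}$ rows.

**Theorem 1.2.** Fix an integer $\ell\ge1$.

(i) For every $A$, the polytope $P(A)$ approximates $P(A)^{(\ell)}$ within a factor $\ell+1$.

(ii) For every fixed $\rho$ with $1\le\rho<\ell+1$, there is a sequence of matrices with $\operatorname{xc}(P(A))=O(n)$ such that every polyhedron approximating $P(A)^{(\ell)}$ within $\rho$ has extension complexity at least $2^{\Omega(\sqrt n)}$.

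Both lower bounds come from theorem 4.2, which starts from any facet of any full dimensional set covering polytope. The facet is reproduced in a family of problems with compact relaxations, where no small linear program can enforce it beyond its original linear programming value.

Our proof owes most to Rothvoss [15]. As in his argument, which builds on Razborov [14], we hide a configuration of constant size among many interchangeable blocks, and we play quadratic growth against linear growth. The latter idea also appears in [11]. The entropy estimate is the direct sum argument of [2], used for matching in [7]. Chan, Lee, Raghavendra and Steurer [8] and Kothari, Meka and Raghavendra [12] reduce small linear programs for constraint satisfaction to the Sherali–Adams hierarchy. The new ingredients here are the network of section 2 and the description of the local factors in section 3, which reduces small linear programs to the basic relaxation of a fixed matrix.

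## 2. Matrices with a compact relaxation and prescribed facets

Throughout, $B=(b_{ij})$ is a fixed $q\times p$ 0–1 matrix without zero rows or columns, and $d_i$ is the sum of its $i$th row. We write $\bar B=(B\mid I)$ for $B$ with the $q$ unit columns appended.

**Definition 2.1.** For a positive integer $t$, consider a network with three kinds of vertices:

- *suppliers* $U=U_1\cup\dots\cup U_p$, with $|U_j|=t$;
- *hubs* $Z$, with $|Z|=2pt$;
- *customers* $Y=Y_1\cup\dots\cup Y_q$, with $|Y_i|=d_it$.

All these sets are disjoint. The arc set is $N=(U\times Z)\cup(Z\times Y)$. Let $X_i$ be the union of the sets $U_j$ with $b_{ij}=1$, so that $|X_i|=|Y_i|$. An *$i$-routing* is an arc set

$$\{(u,z(u)),\ (z(u),y(u))\mid u\in X_i\},$$

where $z:X_i\to Z$ is any map and $y:X_i\to Y_i$ is a bijection. The matrix $A_t$ has the arcs as columns and all $i$-routings, $1\le i\le q$, as rows.

A cover of $A_t$ is thus a set of arcs whose removal makes each of $q$ transportation problems infeasible. The number of columns is $n=\Theta(t^2)$.

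**Theorem 2.1.** We have $\operatorname{xc}(P(A_t))\le(q+2)n+q$ and $\operatorname{xc}(P_I(A_t))\le2^{O(t)}$.

**Proof.** Fix $i$ and $x\in[0,1]^N$. We claim that all $i$-routings have $x$-weight at least 1 if and only if there is a potential $\pi$ on $X_i\cup Z\cup Y_i$ with

$$\pi(v)-\pi(v')\le x_{vv'}\ \text{ for all arcs } (v,v') \text{ within this set},\qquad \sum_{u\in X_i}\pi(u)-\sum_{y\in Y_i}\pi(y)\ge1 .$$

Sufficiency follows by summing over the arcs of a routing, which are all distinct.

For necessity, the least weight of an $i$-routing is the value of the assignment problem with costs $\min_z(x_{uz}+x_{zy})$. By duality there is $\pi$ on $X_i\cup Y_i$ that satisfies the last inequality and has $\pi(u)-\pi(y)\le x_{uz}+x_{zy}$ for all $u,z,y$. Setting $\pi(z)=\min_{y\in Y_i}(x_{zy}+\pi(y))$ proves the claim. Using one potential for each $i$ gives the first bound.

Now let $E$ be a cover. By Hall's theorem, for each $i$ some set $X'\subseteq X_i$ reaches fewer than $|X'|$ vertices of $Y_i$ along arcs outside $E$. Let $S_i$ be the set of vertices of $X_i\cup Z\cup Y_i$ reached in this way, including $X'$. The arcs from $S_i$ to $(Z\cup Y_i)\setminus S_i$ belong to $E$ and meet every $i$-routing.

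A minimal cover is therefore determined by $S_1,\dots,S_q$, so there are at most $2^{O(t)}$ minimal covers. A point lies in $P_I(A_t)$ exactly when it is at most 1 and dominates a convex combination of their incidence vectors. This gives the second bound. □

**Definition 2.2.** A *plan* is an arc set

$$T=\{(u,z(u))\mid u\in U\}\ \cup\ \{(z(u),y_i(u))\mid 1\le i\le q,\ u\in X_i\},$$

where $z:U\to Z$ is injective and each $y_i:X_i\to Y_i$ is a bijection. A vertex set $S$ is *deficient* if $|S\cap X_i|>|S\cap Y_i|$ for every $i$. We write $\delta(S)$ for the set of arcs with tail in $S$ and head outside $S$.

If $S$ is deficient, then $\delta(S)$ is a cover of $A_t$. A plan consists of vertex-disjoint stars centred at hubs, one for each supplier. It contains exactly one $i$-routing $R_i$, formed by its arcs that leave $X_i$ or enter $Y_i$.

The *class* of an arc leaving $U_j$ is column $j$ of $B$. The class of an arc entering $Y_i$ is the $i$th unit column. The rows $R_1,\dots,R_q$, restricted to $T$, then form the matrix $\bar B$ with repeated columns.

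Given nonnegative weights $\alpha$ on the columns of $B$ and $\gamma$ on the unit columns, let $w(e)$ be the weight of the class of the arc $e$.

**Theorem 2.2.** Let $P_I(B)$ be full dimensional, and let $\alpha x\ge k$ define a facet of it, where $k$ is a positive integer and $\alpha\in\{0,\dots,k\}^p$. There is $\gamma\in\{0,\dots,k\}^q$ such that, for every $t\ge3$ and every plan $T$, the inequality

$$\sum_{e\in T}w(e)\,x_e\ge k \tag{2.1}$$

defines a facet of $P_I(A_t)$.

**Proof.** We obtain $\gamma$ by sequential lifting. Let $\kappa_i$ be the least weight needed to cover all rows other than $i$, using the columns of $B$ and the first $i-1$ unit columns. Then $0\le\kappa_i\le k$, and we put $\gamma_i=k-\kappa_i$. By induction on $i$, every cover of $\bar B$ has weight at least $k$. Every cover of $A_t$ meets $R_1,\dots,R_q$, so (2.1) is valid.

Call a cover of $\bar B$ *tight* if its weight is $k$. The $i$th unit column forms a tight cover together with earlier columns. Each column $j$ of $B$ also lies in a tight cover, since the given facet is not contained in the hyperplane $x_j=0$.

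From a tight cover of $\bar B$, form a set $E\subseteq T$ by choosing one arc in each of its classes. Then $E\cup(N\setminus T)$ is a cover of $A_t$ that satisfies (2.1) with equality. The polytope $P_I(A_t)$ is full dimensional, because every row has at least two elements. It remains to show that every equation $\lambda x=\lambda_0$ holding on the face (2.1) is a multiple of the equation of that face.

Let $e\notin T$. This arc touches at most two stars of $T$, while each class occurs in at least $t\ge3$ stars. We may therefore choose $E$ in stars that $e$ does not touch. For each $i$, some supplier of $X_i$ then has no path to $Y_i$ in $(T\setminus E)\cup\{e\}$. Hence $E\cup(N\setminus T)$ remains a cover when $e$ is removed, and $\lambda_e=0$.

Changing one chosen arc within its class shows that $\lambda$ is constant on each class in $T$. So $\lambda$ induces a vector on the columns of $\bar B$ whose value on every tight cover is $\lambda_0$. Since $\alpha x\ge k$ defines a facet, there is $\theta$ such that this vector equals $\theta\alpha$ on $B$ and $\lambda_0=\theta k$. The tight covers from the lifting then give the value $\theta\gamma_i$ on the $i$th unit column, successively for $i=1,\dots,q$. □

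**Example 2.1.** Take

$$B=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}$$

and the facet $x_1+x_2+x_3\ge2$. Then $\gamma=(1,1,1)$ and $n=54t^2$. The facets (2.1) are $\sum_{e\in T}x_e\ge2$. Each is obtained by adding the three rows $R_1,R_2,R_3$, dividing by two and rounding up.

## 3. Flat factorizations

In this section $\alpha\ge0$ is arbitrary, and we fix

$$\tau=\min\{\alpha x\mid x\in P(B)\},\qquad \beta>\tau .$$

We study a model whose size does not depend on $t$. Its items will stand for places where a plan leaves or enters a deficient set.

We shall see that each term of a suitable factorization only tests whether a fixed set of items is present. Tests for two or more items grow too fast to contribute much to a linear function. Tests for one item correspond to the constraints $x\ge0$ and $Bx\ge1$, which cannot prove $\alpha x\ge\beta$.

**Definition 3.1.** Let $V$ be a set of *items*, with $L$ items of each of $p$ *positive* types and $L$ items of each of $q$ *negative* types. For $H\subseteq V$, let $v(H)\in\mathbb Z^p$ and $v^-(H)\in\mathbb Z^q$ count its positive and negative items by type. The set $H$ is

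- *admissible* if $Bv(H)-v^-(H)=\mathbf 1$;
- *balanced* if $Bv(H)-v^-(H)=0$.

The families of admissible and balanced sets are denoted by $\mathcal H$ and $\mathcal D$.

The empty set is balanced. The disjoint union of an admissible set and a balanced set is admissible.

**Definition 3.2.** The *defect* of a pair of functions $f:\mathcal H\to\mathbb R_+$ and $g:\mathcal D\to\mathbb R_+$ is

$$\Delta(f,g)=\sum_{\substack{H\in\mathcal H,\ D\in\mathcal D\\ H\cap D=\emptyset}}\Big(f(H)\,|g(\emptyset)-g(D)|+|f(H)-f(H\cup D)|\,g(D)\Big).$$

The pair is *flat* if its defect is zero.

**Lemma 3.1.** Let $s$ be a positive integer and $L\ge s(s+p+2)$. For every flat pair $(f,g)$ there are $K\subseteq V$ and $\lambda\ge0$ such that, for all admissible $H$ with $|H|\le s$,

$$f(H)g(\emptyset)=\begin{cases}\lambda&\text{if } K\subseteq H,\\ 0&\text{otherwise.}\end{cases}$$

**Proof.** Let $\mathcal F$ be the family of admissible sets $F$ with $|F|\le s$ and $f(F)>0$. If $g(\emptyset)=0$ or $\mathcal F$ is empty, take $\lambda=0$. Otherwise let $K$ be the intersection of all members of $\mathcal F$.

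Suppose that a balanced set $D$ is disjoint from some member of $\mathcal F$. The first kind of term in the defect gives $g(D)=g(\emptyset)>0$. The second kind then gives

$$f(H\cup D)=f(H)\quad\text{for every admissible } H \text{ disjoint from } D. \tag{3.1}$$

Fix $F\in\mathcal F$, and let $H$ be admissible with $|H|\le s$. If $K\not\subseteq H$, then $f(H)=0$. Assume that $K\subseteq H$. For each $a\in F\setminus H$, choose $F_a\in\mathcal F$ with $a\notin F_a$.

A set with one item of each positive type and $d_i$ items of each negative type $i$ is balanced. It has between 1 and $p$ items of every type. For each $a\in F\setminus H$, choose such a set $D_a$ containing $a$. Do this so that the sets $D_a\setminus\{a\}$ are pairwise disjoint and avoid $F$, $H$ and all the sets $F_{a'}$. This is possible because at most $s(s+2)$ items must be avoided and at most $sp$ items of each type are needed.

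The sets $D_a$ are pairwise disjoint and disjoint from $H$, and $D_a\cap F_a=\emptyset$. Repeated use of (3.1) gives

$$f(H)=f(H'),\qquad\text{where } H'=H\cup\bigcup_a D_a .$$

Now $H'$ is admissible and contains $F$. Hence $H'\setminus F$ is balanced and disjoint from $F$, and (3.1) gives $f(H')=f(F)$. We may therefore take $\lambda=f(F)g(\emptyset)$. □

**Lemma 3.2.** There are an integer $L$ and a linear functional $\Lambda$ on $\mathbb R^{\mathcal H}$ such that:

(i) $g(\emptyset)\Lambda(f)\ge0$ for every flat pair $(f,g)$;

(ii) $\Lambda(f_0)<0$, where $f_0(H)=\alpha v(H)-\beta$.

**Proof.** Let $x^*$ be a vertex of $P(B)$ with $\alpha x^*=\tau$, and let $h$ be a positive integer such that $hx^*$ is integral. Put

$$y=2\cdot\mathbf 1-x^*,\qquad v^\sigma=x^*+\sigma y,\qquad \nu^\sigma=(v^\sigma,\ Bv^\sigma-\mathbf 1)\in\mathbb R^{p+q}.$$

Since $0\le x^*\le\mathbf 1\le y$ and $Bx^*\ge\mathbf 1$, we have

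$$\nu^\sigma=\nu^0+\sigma\,(y,By),\qquad 0\le\nu^0\le(y,By).$$

For positive integers $\sigma\equiv1\pmod h$, the vector $\nu^\sigma$ is integral. It lists the numbers of items of each type in an admissible set $H$ with $v(H)=v^\sigma$.

Let $a=h+1$. Let $b\ge a+1$, with $b\equiv1\pmod h$, be a large integer to be chosen below, and put $\rho=b/(a+1)\ge1$. Then

$$\nu^1\ge\frac1a\,\nu^a,\qquad \nu^b\ge\rho\,\nu^a. \tag{3.2}$$

Let $s$ be the sum of the entries of $\nu^b$, and let $L=s(s+p+2)$. Write $E_\sigma f$ for the average of $f$ over the admissible sets with $v(H)=v^\sigma$. Define

$$\Lambda(f)=E_1f-\frac1a\,E_af+\frac1{\rho^2}\,E_bf .$$

Only sets with at most $s$ items occur in $\Lambda$. By lemma 3.1, it is enough for (i) to show that $\Lambda(f)\ge0$ when $f$ is the indicator of the condition $K\subseteq H$. If $K$ has $\kappa_j$ items of type $j$, $1\le j\le p+q$, then

$$E_\sigma f=\prod_{j=1}^{p+q}\ \prod_{l=0}^{\kappa_j-1}\frac{\nu^\sigma_j-l}{L-l}.$$

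We distinguish two cases.

(a) $|K|\le1$. Then $E_1f\ge E_af/a$. This is trivial for $K=\emptyset$, and otherwise follows from the first inequality in (3.2).

(b) $|K|\ge2$. If $E_af=0$, there is nothing to prove. Otherwise all factors of $E_af$ are positive, and (3.2) gives

$$\frac{\nu^b_j-l}{\nu^a_j-l}\ge\frac{\nu^b_j}{\nu^a_j}\ge\rho$$

for each of them. Hence $E_bf\ge\rho^2E_af$.

In both cases $\Lambda(f)\ge0$, which proves (i). Finally, $E_\sigma f_0=\tau-\beta+\sigma\,\alpha y$, so

$$\Lambda(f_0)=\Big(1-\frac1a\Big)(\tau-\beta)+\frac{(a+1)^2}{b^2}\,(\tau-\beta+b\,\alpha y).$$

The first term is negative, and the second tends to zero as $b\to\infty$. A sufficiently large $b$ gives (ii). □

From now on $L$, $V$ and $\Lambda$ are those of lemma 3.2. That lemma excludes a factorization of $f_0$ into flat pairs. The next one excludes factorizations into nearly flat pairs.

**Lemma 3.3.** For every $C>0$ there is $\eta>0$ with the following property. Let $(f_l,g_l)$ be any finite family of nonnegative pairs such that, for all $H\in\mathcal H$ and $D\in\mathcal D$,

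$$\sum_l f_l(H)g_l(\emptyset)=\alpha v(H)-\beta,\qquad \sum_l f_l(H)g_l(D)\le C .$$

Then $\sum_l\Delta(f_l,g_l)\ge\eta$.

**Proof.** Write $\Lambda(f_0)=-2\theta$, and put $\theta'=\theta/(C|\mathcal H||\mathcal D|)$. Consider the nonnegative pairs with

$$\|f\|_1=\|g\|_1=1,\qquad g(\emptyset)\Lambda(f)\le-\theta'.$$

They form a compact set, which contains no flat pair by lemma 3.2. On this set $\Delta$ is therefore bounded away from zero, and $g(\emptyset)\Lambda(f)$ is bounded. Hence there is $C'>0$ such that

$$g(\emptyset)\Lambda(f)\ \ge\ -\theta'\|f\|_1\|g\|_1-C'\Delta(f,g) \tag{3.3}$$

for all nonnegative pairs with $\|f\|_1=\|g\|_1=1$. Each term of (3.3) is positively homogeneous in $f$ and in $g$, so (3.3) holds for all nonnegative pairs.

Sum (3.3) over the family. Since $\sum_l\|f_l\|_1\|g_l\|_1\le C|\mathcal H||\mathcal D|$, we get

$$-2\theta\ge-\theta-C'\sum_l\Delta(f_l,g_l).$$

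We may take $\eta=\theta/C'$. □

## 4. The size of linear programs that enforce the facets

We now show that a factorization with few terms for the network yields one with small defect for the model of section 3. We need a standard entropy estimate.

**Lemma 4.1.** Let $\chi_1,\dots,\chi_r$ be nonnegative functions of $\omega=(\omega_0,\dots,\omega_\mu)\in\{0,1\}^{\mu+1}$ whose sum is a constant $F$. If $\omega$ is uniformly distributed, then

$$\frac1{\mu+1}\sum_{a=0}^{\mu}\ \sum_{l=1}^r\Big|\,\mathbb E[\chi_l\mid\omega_a=0]-\mathbb E[\chi_l\mid\omega_a=1]\,\Big|\ \le\ F\sqrt{\frac{8\ln r}{\mu+1}} .$$

**Proof.** The case $F=0$ is trivial, so we may assume that $F=1$. Given $\omega$, choose an index $J$ that equals $l$ with probability $\chi_l(\omega)$. The bits are independent, so the mutual informations, measured in nats, satisfy

$$\sum_a I(\omega_a;J)\le I(\omega;J)\le\ln r .$$

Let $\epsilon_a$ be the inner sum in the statement. Each of the two conditional distributions of $J$ given $\omega_a$ is at $\ell_1$-distance $\epsilon_a/2$ from the distribution of $J$. Pinsker's inequality gives $I(\omega_a;J)\ge\epsilon_a^2/8$. The result follows from the Cauchy–Schwarz inequality. □

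**Theorem 4.1.** Fix $B$, weights $\alpha,\gamma\ge0$, and $\beta>\tau$. There is $c_0>0$ such that the following holds for all sufficiently large $t$. If nonnegative functions $\varphi_l,\psi_l$ satisfy

$$w(T\cap\delta(S))-\beta=\sum_{l=1}^r\varphi_l(S)\,\psi_l(T) \tag{4.1}$$

for all deficient sets $S$ and all plans $T$, then $r\ge2^{c_0t}$.

**Proof.** We proceed in four steps.

*Step 1: items in the network.* A *cell* of class $j$ consists of one supplier in $U_j$, a *main* hub, a *spare* hub, and one customer in each $Y_i$ with $b_{ij}=1$. Partition the vertices into $t$ cells of each class. The *standard wiring* of a cell joins its supplier to its main hub, and this hub to its customers.

Each item will have a cell of its own, in which some vertices are *marked*.

- A positive item of type $j$ has a cell of class $j$. Its supplier and its spare hub are marked.
- A negative item of type $i$ has a cell of a fixed class $j(i)$ with $b_{i,j(i)}=1$. Only its customer in $Y_i$ is marked.

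Let $S(H)$ be the set of marked vertices of the items of $H$. Then

$$|S(H)\cap X_i|-|S(H)\cap Y_i|=(Bv(H)-v^-(H))_i. \tag{4.2}$$

Under the standard wiring, the arcs leaving $S(H)$ are exactly the supplier arcs of the positive items of $H$. Their total weight is $\alpha v(H)$.

Let $D$ be balanced. For each $i$, fix a bijection between the positive items of $D$ whose type $j$ has $b_{ij}=1$ and the negative items of $D$ of type $i$. Corresponding items are called *$i$-partners*. The *crossed wiring* of $D$ differs from the standard wiring as follows.

- The supplier of each positive item is joined to its spare hub, and its main hub is not used.
- For each relevant $i$, this spare hub is joined to the marked customer of the $i$-partner.
- The main hub of the $i$-partner is joined instead to the $Y_i$-customer of the positive item.

Each supplier of class $j$ is still joined, through its own hub, to one customer in each $Y_i$ with $b_{ij}=1$. Each customer in these cells is used once. No arc of the crossed wiring leaves $S(D)$.

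*Step 2: copies.* Put

$$\mu=\left\lfloor\frac{t/|V|-1}{2|\mathcal D|}\right\rfloor=\Omega(t).$$

Assign disjoint cells to the items of $V$ and, for every nonempty $D\in\mathcal D$, to the items of $2\mu$ copies of $D$. There are at most $t$ items in all, so there are enough cells. Each copy inherits the marks and the crossed wiring of $D$. We call $\mu$ of the copies *marking copies* and the other $\mu$ *wiring copies*.

Let $\xi$ have one bit for each marking copy, and $\zeta$ one bit for each wiring copy. For $H\in\mathcal H$ and $D\in\mathcal D$ we define a vertex set and a plan.

- $S(H,\xi)$ consists of $S(H)$ and the marked vertices of those marking copies whose bit in $\xi$ is 1.
- $T(D,\zeta)$ has the crossed wiring on $D$, on all marking copies, and on those wiring copies whose bit in $\zeta$ is 1. All other cells have the standard wiring.

By (4.2), the set $S(H,\xi)$ is deficient. No copy contributes an arc to $T(D,\zeta)\cap\delta(S(H,\xi))$: a marking copy is always crossed, and a wiring copy is always disjoint from $S(H,\xi)$. The cells without an item contribute nothing either. Therefore

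$$F(H,D)=w\big(T(D,\zeta)\cap\delta(S(H,\xi))\big)-\beta$$

does not depend on $\xi$, $\zeta$ or $t$. Let $C>0$ be an upper bound on these finitely many numbers. By step 1,

$$F(H,\emptyset)=F(H,D)=F(H\cup D,D)=\alpha v(H)-\beta\qquad\text{if } H\cap D=\emptyset. \tag{4.3}$$

*Step 3: averaging.* Let $\Gamma$ be the group of vertex permutations that preserve $Z$, each $U_j$ and each $Y_i$. It acts on deficient sets and on plans, and it preserves the left-hand side of (4.1). For $\pi\in\Gamma$ and $1\le l\le r$, define

$$f_{l,\pi}(H)=\mathbb E_\xi\,\varphi_l(\pi S(H,\xi)),\qquad g_{l,\pi}(D)=\mathbb E_\zeta\,\psi_l(\pi T(D,\zeta)).$$

Here and below all expectations are uniform. By (4.1), for every $\pi$,

$$\sum_l f_{l,\pi}(H)\,g_{l,\pi}(D)=F(H,D).$$

Apply lemma 3.3 to the family $(f_{l,\pi},\,g_{l,\pi}/|\Gamma|)$. It gives

$$\mathbb E_\pi\sum_l\Delta(f_{l,\pi},g_{l,\pi})\ \ge\ \eta, \tag{4.4}$$

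where $\eta>0$ does not depend on $t$.

*Step 4: bounding the defect.* Fix disjoint $H\in\mathcal H$ and $D\in\mathcal D$. We may assume that $D\neq\emptyset$, since otherwise the corresponding terms of the defect vanish. Put $\epsilon=C\sqrt{8\ln r/(\mu+1)}$. We claim that

$$\mathbb E_\pi\sum_l|f_{l,\pi}(H)-f_{l,\pi}(H\cup D)|\,g_{l,\pi}(D)\le\epsilon, \tag{4.5}$$

$$\mathbb E_\pi\sum_l f_{l,\pi}(H)\,|g_{l,\pi}(\emptyset)-g_{l,\pi}(D)|\le\epsilon. \tag{4.6}$$

To prove (4.5), let $D^0=D$, and let $D^1,\dots,D^\mu$ be the marking copies of $D$. Let $\xi'$ list the bits of all other marking copies. For $\omega\in\{0,1\}^{\mu+1}$, let $S_{\omega,\xi'}$ consist of the marked vertices of $H$, of each $D^a$ with $\omega_a=1$, and of the copies selected by $\xi'$. Put

$$\chi_{l,\pi}(\omega)=g_{l,\pi}(D)\ \mathbb E_{\xi'}\,\varphi_l(\pi S_{\omega,\xi'}).$$

By (4.3), we have $\sum_l\chi_{l,\pi}(\omega)=F(H,D)$ for all $\omega$ and $\pi$. Define

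$$\Delta_a=\mathbb E_\pi\sum_l\Big|\,\mathbb E[\chi_{l,\pi}\mid\omega_a=0]-\mathbb E[\chi_{l,\pi}\mid\omega_a=1]\,\Big|.$$

The left-hand side of (4.5) is $\Delta_0$. Lemma 4.1, applied for each $\pi$, shows that the average of $\Delta_0,\dots,\Delta_\mu$ is at most $\epsilon$.

Let $\sigma\in\Gamma$ exchange the corresponding vertices in the cells of $D^0$ and $D^a$, and fix all other vertices. Both $D^0$ and $D^a$ are crossed in $T(D,\zeta)$, so $\sigma$ fixes this plan for every $\zeta$. On $S_{\omega,\xi'}$ it has the effect of exchanging $\omega_0$ and $\omega_a$. Thus $\chi_{l,\pi\sigma}$ is $\chi_{l,\pi}$ with these two arguments exchanged. Since $\pi\sigma$ is also uniform on $\Gamma$, we obtain $\Delta_a=\Delta_0$. This proves (4.5).

To prove (4.6), let $D^0=D$, let $D^1,\dots,D^\mu$ be the wiring copies of $D$, and let $\zeta'$ list the bits of all other wiring copies. Let $T_{\omega,\zeta'}$ be crossed on each $D^a$ with $\omega_a=1$, on the copies selected by $\zeta'$, and on all marking copies, and standard elsewhere. Put

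$$\chi_{l,\pi}(\omega)=f_{l,\pi}(H)\ \mathbb E_{\zeta'}\,\psi_l(\pi T_{\omega,\zeta'}).$$

The sum over $l$ is again $F(H,D)$, by (4.3). With $\Delta_a$ defined as before, the left-hand side of (4.6) is $\Delta_0$.

The exchange of $D^0$ and $D^a$ now fixes every set $S(H,\xi)$, because this set avoids the cells of both. On $T_{\omega,\zeta'}$ it exchanges $\omega_0$ and $\omega_a$. So all the $\Delta_a$ are equal, and lemma 4.1 gives (4.6).

Summing (4.5) and (4.6) over all disjoint $H$ and $D$, and using (4.4), we find

$$\eta\le2C\,|\mathcal H|\,|\mathcal D|\sqrt{\frac{8\ln r}{\mu+1}} .$$

Hence $\ln r=\Omega(\mu)=\Omega(t)$. □

We can now state the result for an arbitrary facet.

**Theorem 4.2.** Fix $B$ and a facet $\alpha x\ge k$ as in theorem 2.2, and fix $\beta>\min\{\alpha x\mid x\in P(B)\}$. Let $Q\supseteq P_I(A_t)$ be a polyhedron on which the left-hand side of every facet (2.1) is at least $\beta$. Then $\operatorname{xc}(Q)\ge2^{\Omega(t)}=2^{\Omega(\sqrt n)}$.

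**Proof.** We use the factorization argument of Yannakakis [18], in its form for nested polyhedra [6]. Take an extended formulation of $Q$ with $r$ inequalities. For each deficient $S$, the incidence vector of $\delta(S)$ lies in $Q$. Choose a lifting of this vector, and let $\varphi_l(S)$ be its slack in the $l$th inequality.

Let $T$ be a plan. By Farkas' lemma, on the lifted polyhedron the function $\sum_{e\in T}w(e)x_e-\beta$ is a nonnegative combination of the $r$ slacks and the constant 1. This is a representation (4.1) with $r+1$ terms, and theorem 4.1 applies. □

**Example 4.1.** In example 2.1, the relaxation $P(A_t)$ satisfies $\sum_{e\in T}x_e\ge3/2$ for all plans, and it has a formulation of size $O(n)$. Replacing $3/2$ by any fixed $\beta\in(3/2,\,2]$ raises the necessary size to $2^{\Theta(\sqrt n)}$.

For right-hand side 3, let $B$ be the $8\times8$ matrix of [16, example 2.1], with its facet

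$$x_2+x_3+x_4+x_5+2x_6+2x_7+3x_8\ge3 .$$

The point $(1,\frac12,\frac14,\frac14,\frac14,\frac12,0,0)$ lies in $P(B)$ and has value $9/4$. Theorem 4.2 therefore applies to every $\beta>9/4$.

**Proof of theorem 1.1.** Choose $p>k$ with $p/(p-k+1)<1+\varepsilon$. Let the rows of $B$ be all subsets of $\{1,\dots,p\}$ with $p-k+1$ elements. The covers are the sets with at least $k$ elements. Hence $P_I(B)$ is full dimensional, and $\sum_jx_j\ge k$ defines a facet of it.

The point with all coordinates equal to $1/(p-k+1)$ lies in $P(B)$, so $\tau<1+\varepsilon$. Take $A=A_t$. Part (i) is theorem 2.1. Part (ii) follows from theorems 2.2 and 4.2 with $\beta=1+\varepsilon$. □

For the closures we use a known bound on the Chvátal rank; see [3, proof of theorem 1]. We include the short argument.

**Lemma 4.2.** If $c\in\mathbb Z^n_+$, $k$ is a positive integer, and $cx\ge k$ is valid for $P_I(A)$, then it is valid for $P(A)^{(k-1)}$.

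**Proof.** The columns outside the support of $c$ do not form a cover, so the support contains a row. This settles the case $k=1$.

Let $k\ge2$. For every $j$ in the support, $cx-x_j\ge k-1$ is valid for $P_I(A)$, and by induction also for $P(A)^{(k-2)}$. Every point of $P(A)$ has $x_j>0$ for some such $j$. Thus $cx>k-1$ on the compact set $P(A)^{(k-2)}$, and one further rounding gives $cx\ge k$. □

**Proof of theorem 1.2.** (i) Write $P=P(A)$. We first note that each $P^{(\ell)}$ is closed under increasing coordinates within the cube. If this holds for $P^{(\ell-1)}$, then the cut for an integer vector follows from the cut for its positive part and the bounds $x\le1$. So only cuts with $c\ge0$ are needed, and the property passes to $P^{(\ell)}$.

For $x\in P$, put $x^\ell_j=\min\{1,(\ell+1)x_j\}$. It is enough to show, by induction on $\ell$, that $x^\ell\in P^{(\ell)}$. This is clear for $\ell=0$.

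Let $\ell\ge1$ and $J=\{j\mid(\ell+1)x_j\ge1\}$. Let $y$ equal 1 on $J$ and $\ell x$ elsewhere. Then $x^{\ell-1}\le y\le x^\ell$, so both $y$ and $x^\ell$ lie in $P^{(\ell-1)}$. Take $c\in\mathbb Z^n_+$, and let $\theta$ be its minimum over $P^{(\ell-1)}$. There are two cases.

(a) The set $\operatorname{supp}(c)\setminus J$ contains a row. Then $cx^\ell=cy+\sum_{j\notin J}c_jx_j\ge\theta+1$.

(b) It contains no row. Then its complement is a cover, so $\lceil\theta\rceil\le\sum_{j\in J}c_j\le cx^\ell$.

In both cases $cx^\ell\ge\lceil\theta\rceil$. Hence $x^\ell\in P^{(\ell)}$.

(ii) Take the matrices of theorem 1.1 for $k=\ell+1$ and $\varepsilon=k/\rho-1$. By lemma 4.2, every facet $cx\ge k$ with $c\in\{0,\dots,k\}^n$ is valid for $P(A)^{(\ell)}$. An approximation within $\rho$ therefore satisfies $cx\ge k/\rho=1+\varepsilon$ for all these facets, and theorem 1.1(ii) applies. □

## 5. Conclusions

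When the rows of a set covering problem are listed explicitly, the facets with a fixed right-hand side can be added to the relaxation at polynomial cost. We have shown that this can fail when the relaxation is given by a compact extended formulation, for every right-hand side $k\ge2$. In our examples, raising the guaranteed left-hand side of these facets from 1 to $1+\varepsilon$ takes size $2^{\Theta(\sqrt n)}$. Up to the constant in the exponent, this is the cost of describing the whole set covering polytope.

The constant in the lower bound comes from a compactness argument, and we have not estimated it. The bounds concern linear programs only. We do not know whether semidefinite programs of polynomial size, or polynomial time cutting plane algorithms, can enforce these facets whenever $P(A)$ has a compact formulation.

## References

[1] E. Balas and S.M. Ng, On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}, Mathematical Programming 43(1989)57–69.

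[2] Z. Bar-Yossef, T.S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity, Journal of Computer and System Sciences 68(2004)702–732.

[3] Y. Benchetrit, S. Fiorini, T. Huynh and S. Weltge, Characterizing polytopes contained in the 0/1-cube with bounded Chvátal–Gomory rank, arXiv:1611.06593, 2016.

[4] D. Bienstock and M. Zuckerberg, Subset algebra lift operators for 0–1 integer programming, SIAM Journal on Optimization 15(2004)63–95.

[5] D. Bienstock and M. Zuckerberg, Approximate fixed-rank closures of covering problems, Mathematical Programming 105(2006)9–27.

[6] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), Mathematics of Operations Research 40(2015)756–772.

[7] G. Braun and S. Pokutta, The matching polytope does not admit fully-polynomial size relaxation schemes, in: Proceedings of SODA, 2015.

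[8] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, Journal of the ACM 63(2016), article 34.

[9] F. Eisenbrand, S. Fiorini, L. Rohwedder and J. Wei, Polyhedral extended formulations that approximate the Gomory closure for packing problems, arXiv:2607.09222, 2026.

[10] S. Fiorini, T. Huynh and S. Weltge, Strengthening convex relaxations of 0/1-sets using Boolean formulas, Mathematical Programming 190(2021)467–482.

[11] M. Göös, R. Jain and T. Watson, Extension complexity of independent set polytopes, SIAM Journal on Computing 47(2018)241–269.

[12] P.K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in: Proceedings of STOC, 2017.

[13] M. Mastrolilli, High degree sum of squares proofs, Bienstock–Zuckerberg hierarchy, and Chvátal–Gomory cuts, SIAM Journal on Optimization 30(2020)798–822.

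[14] A.A. Razborov, On the distributional complexity of disjointness, Theoretical Computer Science 106(1992)385–390.

[15] T. Rothvoss, The matching polytope has exponential extension complexity, Journal of the ACM 64(2017), article 41.

[16] M. Sánchez-García, M.I. Sobrón and B. Vitoriano, On the set covering polytope: Facets with coefficients in {0, 1, 2, 3}, Annals of Operations Research 81(1998)343–356.

[17] M. Sinha, Lower bounds for approximating the matching polytope, in: Proceedings of SODA, 2018.

[18] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43(1991)441–466.
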